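\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\pmean}{pm}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On certifying the permanent of random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An approximation algorithm is errorless if it may decline to answer but never returns a wrong value. Consider a random tensor of fixed order $d\ge3$ and dimension $n$ with i.i.d.\ entries of mean $\mu$ and variance one, and fix $\delta>0$. If the entries have a finite fourth moment and $|\mu|\ge n^{-d/4+\delta}$, we give a deterministic errorless FPTAS for the permanent that answers with probability $1-o(1)$. For Gaussian entries, the exponent $d/4$ is optimal under the hypergraphic planted clique conjecture: if $|\mu|\le n^{-d/4-\delta}$, no errorless polynomial-time algorithm that answers with probability $1-o(1)$ attains even a factor $n^{cn}$, where $c=c(\delta)>0$. For Gaussian entries we also prove an unconditional lower bound against low-degree polynomial certificates. The lower bounds do not concern algorithms that may err without warning.
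\end{abstract}

\maketitle

\section{Introduction}

Let $T_{d,n}$ be the space of complex arrays $A=(a_{i_1\dots i_d})$ whose indices range over $[n]=\{1,\dots,n\}$. Its elements are the \textit{tensors} of \textit{order} $d$ and \textit{dimension} $n$, and their \textit{permanent} is
\[
\per(A)=\sum_{\sigma_2,\dots,\sigma_d\in S_n}\ \prod_{i=1}^n a_{i\sigma_2(i)\dots\sigma_d(i)}.
\]

For matrices, exact computation is $\#$P-hard \cite{Va}. Aaronson and Arkhipov \cite{AA} conjectured, in their work on Boson Sampling, that approximation remains hard for Gaussian matrices of mean zero. A small nonzero mean $\mu$ makes the problem easier. Eldar and Mehraban \cite{EM} treated $|\mu|\ge1/\mathrm{polyloglog}(n)$, and Ji, Jin and Lu \cite{JJL} reached $1/\mathrm{polylog}(n)$. In 2026, Koehler and Leung \cite{KL} reached $n^{-1/3+\delta}$ for complex Gaussian matrices.

For tensors, Barvinok gave algorithms for inputs that are entrywise close to the all-ones tensor $J$ \cite{Ba1} or diagonally dominant \cite{Ba2}. In 2025, Nobakht-Kooshkghazi and Afshin \cite{NA} carried the method of \cite{JJL} over to random tensors with $|\mu|\ge1/\mathrm{polylog}(n)$. We ask how far this bound on the mean can be lowered.

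The answer depends on what is required of the algorithm. Barvinok's hypotheses can be checked on the input, so his answers are always correct. The guarantee in \cite{NA} holds for most inputs and does not identify the exceptions. We study \textit{errorless} algorithms \cite{BT}, which must answer on most inputs and must never answer wrongly. Equivalently, they are correct on every input and fast on most inputs.

For fixed $d\ge3$, we locate the threshold for such algorithms at
\[
|\mu|=n^{-d/4+o(1)}.
\]
Above it, we give a deterministic errorless FPTAS for every entry distribution with a finite fourth moment. Below it, for Gaussian entries and under the hypergraphic planted clique conjecture, even a factor $n^{cn}$ cannot be certified in polynomial time. The lower bound applies to every efficiently checkable sufficient condition, whatever method lies behind it. For $d\ge5$ it covers a range of $\mu$ in which the permanent equals $(1+o(1))\mu^n(n!)^{d-1}$ with high probability. In that range the value is easy to guess and hard to certify.

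The exponent $d/4$ is that of tensor principal component analysis \cite{MR,HSS}. A random rank-one perturbation can be too weak to detect and still multiply the permanent by $n^{\Omega(n)}$. Conversely, we prove a zero-free theorem for the permanent in which the only hypothesis that is hard to check is a bound on the spectral norm.

Section 2 collects definitions and known inequalities, and Section 3 states the results. The zero-free theorem is proved in Section 4 for $d\ge4$ and in Section 5 for $d=3$. Section 6 gives the algorithm, Section 7 the lower bounds, and Section 8 some open questions.

\section{Preliminary}

Throughout, $d\ge3$ is fixed. The letters $C,c$ denote positive constants that depend only on $d$ and on the entry distribution, and may change from line to line. We count operations on real numbers and ignore rounding; see \cite{MW} for the discretization of Gaussian reductions.

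\begin{definition}
Fix a distribution $\mathcal D$ on $\mathbb C$ with $E[a]=0$ and $E|a|^2=1$. We write $R\sim\mathscr T_{d,n,\mu}$ if $R=\mu J+A$ and the entries of $A$ are i.i.d.\ with law $\mathcal D$. The mean $\mu=\mu(n)\in\mathbb C$ is assumed computable in polynomial time. We call $\mathcal D$ \textit{Gaussian} if it is the standard real or the standard complex Gaussian law.
\end{definition}

\begin{definition}
An algorithm is \textit{errorless} if, on every input $R\in T_{d,n}$, it either declines to answer or returns a number $p$ of the required accuracy. Relative error $\varepsilon$ means $|p-\per(R)|\le\varepsilon|\per(R)|$. Factor $L$ means $|\per(R)|/L\le|p|\le L|\per(R)|$.
\end{definition}

\begin{definition}
Put $\pmean(R)=\big(|\per(R)|/(n!)^{d-1}\big)^{1/n}$, so that $\pmean(\mu J)=|\mu|$. A \textit{certified upper bound} is a polynomial-time algorithm $U$, with values in $[0,\infty]$, such that $U(R)\ge\pmean(R)$ for every $R$.
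\end{definition}

The next statement is a weak form of the conjecture in \cite{LZ}; see also \cite{ZX}.

\begin{conjecture}[Hypergraphic planted clique]\label{hpc}
Let $K\le N^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Consider the uniformly random $d$-uniform hypergraph on $N$ vertices, and the same hypergraph with a clique added on a uniformly random set of $K$ vertices. No randomized polynomial-time test distinguishes them with both error probabilities tending to $0$.
\end{conjecture}

A \textit{$k$-matching} is a set of $k$ elements of $[n]^d$, any two of which differ in every coordinate. Let $n^{\underline k}=n(n-1)\cdots(n-k+1)$. Then $n^{\underline k}\ge(n!)^{k/n}\ge(n/e)^k$ for $0\le k\le n$. For $x\in T_{d,n}$ define
\[
m_k(x)=\sum_{M\ k\text{-matching}}\ \prod_{e\in M}x_e,\qquad Z(x)=\sum_{k=0}^n m_k(x),\qquad F(x)=\frac{\per(J+n^{d-1}x)}{(n!)^{d-1}}.
\]

\begin{lemma}[{\cite[Lemmas 2.9 and 4.1]{NA}}]
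We have
\begin{equation}\label{exp}
F(x)=\sum_{k=0}^n r_km_k(x),\qquad r_k=\Big(\frac{n^k}{n^{\underline k}}\Big)^{d-1}\le e^{(d-1)k}.
\end{equation}
For $R\sim\mathscr T_{d,n,\mu}$,
\begin{equation}\label{second}
\frac{E|\per(R)|^2}{(n!)^{2(d-1)}}=\sum_{k=0}^n\binom nk\frac{|\mu|^{2(n-k)}}{(n^{\underline k})^{d-1}}\le\Big(|\mu|^2+(e/n)^{d-1}\Big)^n.
\end{equation}
\end{lemma}

\begin{proof}
Each $k$-matching lies in $((n-k)!)^{d-1}$ perfect matchings. Hence $\per(\mu J+A)=\sum_k\mu^{n-k}((n-k)!)^{d-1}m_k(A)$. There are $(n^{\underline k})^d/k!$ matchings of size $k$, and the monomials of distinct matchings are orthonormal.
\end{proof}

\begin{remark}\label{guess}
If $|\mu|n^{(d-2)/2}\to\infty$, then \eqref{second} and Chebyshev's inequality give $\per(R)/(\mu^n(n!)^{d-1})\to1$ in probability. In particular, the factor $e^{-\xi z^2/2}$ in the closed-form estimator of \cite[Section 7]{NA}, where $\xi=E[a^2]$ and $z=1/\mu$, should be omitted for $d\ge3$. We do not use that estimator.
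\end{remark}

For $j=1,2$ let $\|X\|_{\psi_j}=\inf\{s>0:E\exp(|X/s|^j)\le2\}$. By Jensen's inequality,
\begin{equation}\label{jensen}
\|X\|_{\psi_1}\le\tfrac14\quad\Longrightarrow\quad Ee^{|X|}-1\le2^{1/4}-1<\tfrac14.
\end{equation}
For a map $\Phi$ between Euclidean spaces, we denote its local Lipschitz constant by
\[
|\nabla\Phi|(g)=\limsup_{g'\to g}\frac{\|\Phi(g')-\Phi(g)\|}{\|g'-g\|}.
\]

\begin{lemma}[Maurey and Pisier \cite{Pi}]\label{conc}
Let $\Phi$ be an $L$-Lipschitz complex function of a standard real Gaussian vector. Then
\begin{enumerate}
\item[(a)] $Ee^{\Phi-E\Phi}\le E\exp(\frac{\pi^2}8|\nabla\Phi|^2)$ if $\Phi$ is real;
\item[(b)] $\|\Phi-E\Phi\|_{\psi_1}\le C\,\||\nabla\Phi|\|_{\psi_2}$;
\item[(c)] $\|\Phi-E\Phi\|_{\psi_2}\le CL$.
\end{enumerate}
\end{lemma}

Parts (b) and (c) follow by applying (a) to multiples of the real and imaginary parts. In the next lemma, $\|\cdot\|$ is the operator norm.

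\begin{lemma}\label{mat}
\textup{(a)} For independent centered $p\times q$ random matrices $M_i$,
\[
E\Big\|\sum_iM_i\Big\|\le2\sqrt{2\ln(p+q)}\ E\max\Big\{\Big\|\sum_iM_iM_i^*\Big\|,\Big\|\sum_iM_i^*M_i\Big\|\Big\}^{1/2}.
\]
\textup{(b)} If a $p\times q$ matrix $X$ has i.i.d.\ centered entries with $E|X_{11}|^4\le L^4$, then $E\|X\|^4\le CL^4\max(p,q)^2$.
\end{lemma}

\begin{proof}
Part (a) is \cite[Theorem 4.1.1]{Tr} after symmetrization. For (b) we may enlarge $X$ to an $m\times m$ matrix and assume that it is real. Seginer's theorem \cite{Se} gives $E\|X\|^4\le CE\max_i\|X_i\|^4$, where the $X_i$ are the rows. The last expectation is at most $2(mL^2)^2+2\sum_i\mathrm{Var}(\|X_i\|^2)\le4m^2L^4$.
\end{proof}

\section{Summary of the main results}

\begin{theorem}\label{alg}
Let $\mathcal D$ have a finite fourth moment, and suppose that $\omega=|\mu|n^{d/4}/\sqrt{\ln n}\ge4$. There is a deterministic errorless algorithm that approximates $\per(R)$ to relative error $\varepsilon\in(0,1)$ in time
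\[
n^{O(1+\ln(n/\varepsilon)/\ln\omega)}
\]
and answers with probability at least $1-C\omega^{-1/2}$ for $R\sim\mathscr T_{d,n,\mu}$. In particular, the time is polynomial in $n$ and $1/\varepsilon$ if $|\mu|\ge n^{-d/4+\delta}$ for a fixed $\delta>0$.
\end{theorem}

\begin{theorem}\label{lower}
Let $\mathcal D$ be Gaussian, let $R\sim\mathscr T_{d,n,\mu}$, and fix $0<\delta\le1/4$. Assume Conjecture \ref{hpc}.
\begin{enumerate}
\item[(a)] No certified upper bound satisfies $U(R)\le n^{-d/4-\delta}$ with probability $1-o(1)$.
\item[(b)] If $|\mu|\le n^{-d/4-\delta}$, no errorless polynomial-time algorithm with factor $n^{\delta n/3}$ answers with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

The next theorem needs no conjecture. It uses the model of Kothari, Vempala, Wein and Xu \cite{KVWX}, in which a polynomial $Q$ refutes a property if $Q\ge1$ on all inputs with that property and $E[Q^2]=o(1)$ on random inputs.

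\begin{theorem}\label{lowdeg}
There is $c>0$ with the following property. Let $\mathcal D$ be Gaussian, $\mu\in\mathbb C$ and $1\le D\le n/2$. Let $Q$ be a real polynomial of degree at most $D$ in the real and imaginary parts of the entries, such that
\[
Q(R)\ge1\quad\text{whenever}\quad\pmean(R)\ge c\,n^{-d/4}D^{-(d-2)/4}.
\]
Then $E[Q(R)^2]\ge1/9$ for $R\sim\mathscr T_{d,n,\mu}$.
\end{theorem}

Theorem \ref{alg} rests on a deterministic statement. We regard $x\in T_{d,n}$ as a $d$-linear form $x(y_1,\dots,y_d)$, and a dot marks an argument that is left free. The \textit{spectral norm} $\|x\|$ is the maximum of $|x(y_1,\dots,y_d)|$ over complex unit vectors. For $I\subseteq[d]$, the tensor $x^I$ is obtained by summing over the indices outside $I$. Thus $x^\emptyset=x(\one,\dots,\one)$, where $\one$ is the all-ones vector. With $\|\cdot\|_F$ denoting the Euclidean norm of the entries, put
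\[
\eta=n^{(d-2)/2}\|x\|,\qquad\beta=\max_{I\subseteq[d]}\|x^I\|_F.
\]
For $d=3$ we need two more parameters. Let $\gamma=\max_l\|x^{\{l\}}\|_\infty$ be the largest modulus of a hyperplane sum. Let $\sigma$ be the largest operator norm among the three matrices $x^I$ with $|I|=2$ and the three $n\times n^2$ unfoldings of $x$. Define the norm
\[
\kappa(x)=\begin{cases}\max\{\eta,\ \beta\},&d\ge4,\\[2pt]
\max\{\eta,\ n^{-1/4}\beta,\ n^{1/4}\sqrt{\ln n}\,\sigma,\ \gamma\},&d=3.\end{cases}
\]

\begin{theorem}\label{zero}
There are $c_d>0$ and $n_d$ such that $\per(J+n^{d-1}x)\ne0$ whenever $n\ge n_d$ and $\kappa(x)\le c_d$.
\end{theorem}

The condition on $\eta$ is sharp up to the constant. Indeed, let $n$ be even, let $v\in\{\pm1\}^n$ have sum zero, and put $x=n^{1-d}v^{\otimes d}$. Then $\eta=1$, and the other terms in $\kappa(x)$ tend to $0$. The polynomial $z\mapsto F(zx)$ has constant term $1$ and leading coefficient $\pm1$, so it has a zero with $|z|\le1$.

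To prove Theorem \ref{zero}, we write $Z(x)$ as the expectation of an exponential. For $d\ge4$ the exponent is small. For $d=3$ it may fluctuate by about $n^{1/4}$, and we remove this fluctuation by an exact change of variables. For the lower bounds, we hide a random version of the rank-one example above inside the Gaussian noise.

\section{Estimation using random points of a torus}

Let $\theta$ have density $(1+\frac12\cos\theta)/2\pi$ on $(-\pi,\pi)$, and let $\zeta=4e^{i\theta}$. Then
\begin{equation}\label{mom}
E\zeta=1,\qquad E\zeta^j=0\quad(j\ge2),\qquad E|\zeta-1|^2=15.
\end{equation}
Let $\zeta_1,\dots,\zeta_d\in\mathbb C^n$ have independent coordinates with this law. The density of $\theta$ is at least $1/4\pi$, so the quantile map expresses $\zeta$ as a $21$-Lipschitz function of a standard Gaussian variable. We therefore regard $(\zeta_1,\dots,\zeta_d)$ as a $21$-Lipschitz function of a standard Gaussian vector in $\mathbb R^{dn}$. Gradients of random variables are taken with respect to that vector.

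The following identity is a variant of Glynn's formula \cite{Gl} that covers matchings of every size.

\begin{lemma}\label{rep}
Let $f=x(\zeta_1,\dots,\zeta_d)$. Then $m_k(x)=E[f^k]/k!$ for all $k$, and $Z(x)=Ee^f$.
\end{lemma}

\begin{proof}
Expand $f^k$ as a sum over ordered $k$-tuples of elements of $[n]^d$. By \eqref{mom}, the corresponding monomial in the $\zeta_l$ has mean $1$ if the tuple lists a $k$-matching, and mean $0$ otherwise. Since $f$ is bounded, we may sum over $k$.
\end{proof}

We next apply concentration twice, first to the gradient and then to $f$, as in \cite{AW}.

\begin{lemma}\label{crude}
We have $\|f\|_{\psi_1}\le C(\beta+\eta)$. If $\eta\le c$, then $|Z(x)|\le\exp(C(1+\beta^2))$.
\end{lemma}

\begin{proof}
Let $w_l=\|x(\zeta_1,\dots,\zeta_{l-1},\cdot,\zeta_{l+1},\dots,\zeta_d)\|$ and $w=\sum_lw_l$. Then $|\nabla f|\le Cw$. Writing $\zeta_j=\one+(\zeta_j-\one)$ and using orthogonality, we obtain
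\begin{equation}\label{orth}
E[w_l^2]=\sum_{I\ni l}15^{|I|-1}\|x^I\|_F^2\le C\beta^2.
\end{equation}
Since $\|\zeta_j\|=4\sqrt n$, changing one vector at a time shows that $w$ is $C\eta$-Lipschitz. Lemma \ref{conc}(c) gives $\|w-Ew\|_{\psi_2}\le C\eta$. Also $|Ef|=|x^\emptyset|\le\beta$. The first claim now follows from Lemma \ref{conc}(b). For small $\eta$, Lemma \ref{conc}(a) gives
\[
|Z(x)|\le Ee^{\operatorname{Re}f}\le e^{\beta+C(Ew)^2}Ee^{C(w-Ew)^2}\le2e^{\beta+C\beta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{zero} for $d\ge4$]
By \eqref{exp} and Lemma \ref{rep},
\[
|F(x)-1|\le\sum_{k\ge1}\frac{e^{(d-1)k}E|f|^k}{k!}=E\exp(e^{d-1}|f|)-1.
\]
If $\kappa(x)$ is small, this is less than $1/4$ by Lemma \ref{crude} and \eqref{jensen}.
\end{proof}

\section{Approximation of $F(x)$ for tensors of order $3$}

In this section $d=3$ and $\kappa=\kappa(x)\le1$. We first extract the factor $\exp(x^\emptyset)$ from $Z(x)$. Koehler and Leung \cite{KL} remove the analogous factor for matrices and then average over the input. Here the input is fixed, and we change the auxiliary variables instead.

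Let $\chi$ be the nearest-point projection of $\mathbb C$ onto the disc $\{|h|\le1/2\}$. It is $1$-Lipschitz. With all operations taken coordinatewise, define $h_l,Y_l\in\mathbb C^n$ in the order $l=3,2,1$ by
\[
h_3=x(\one,\one,\cdot),\quad h_2=x(\one,\cdot,Y_3),\quad h_1=x(\cdot,Y_2,Y_3),\qquad Y_l=\frac{\zeta_l}{1+\chi(h_l)}.
\]

\begin{lemma}\label{change}
We have $Z(x)=\exp(x^\emptyset)\,Ee^{\Xi}$, where $\Xi=\sum_{l,i}\phi(h_{l,i},\zeta_{l,i})$ and
\[
\phi(h,\zeta)=\ln(1+\chi(h))-h+\frac{(h-\chi(h))\,\zeta}{1+\chi(h)}.
\]
\end{lemma}

\begin{proof}
By \eqref{mom}, $EQ(\zeta)=Q(0)+Q'(0)$ for every entire function $Q$. For a constant $a\ne-1$ and $Y=\zeta/(1+a)$, it follows that
\[
E\big[(1+a)e^{-aY}Q(Y)\big]=(1+a)Q(0)-aQ(0)+Q'(0)=EQ(\zeta).
\]
Start from $Z(x)=Ee^{x(\zeta_1,\zeta_2,\zeta_3)}$. Apply this identity with $a=\chi(h_{l,i})$ to the coordinates of $\zeta_3$, then of $\zeta_2$, then of $\zeta_1$, each time with all other coordinates fixed. At stage $l$ the vector $h_l$ does not depend on $\zeta_l$, and the integrand is entire in $\zeta_l$. We obtain
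\[
Z(x)=E\Big[e^{x(Y_1,Y_2,Y_3)}\prod_{l,i}(1+\chi(h_{l,i}))\,e^{-\chi(h_{l,i})Y_{l,i}}\Big].
\]
It remains to substitute the telescoping identity
\[
x(Y_1,Y_2,Y_3)=x^\emptyset+\sum_{l,i}h_{l,i}(Y_{l,i}-1).\qedhere
\]
\end{proof}

The function $\phi$ vanishes to second order at $h=0$. This makes $\Xi$ nearly constant.

\begin{lemma}\label{Znonzero}
If $\kappa\le c$, then $\|\Xi-E\Xi\|_{\psi_1}\le C\kappa$ and $Z(x)\ne0$.
\end{lemma}

\begin{proof}
Write $h=(h_1,h_2,h_3)\in\mathbb C^{3n}$, and put $b=\|h\|$, $\Delta=\|h-\chi(h)\|$ and
\[
S=\|x(\one,\cdot,\cdot)\|+\|x(\cdot,\zeta_2,\cdot)\|+\|x(\cdot,Y_2,\cdot)\|+\|x(\cdot,\cdot,Y_3)\|.
\]

\textit{Step 1: gradients.} The definition of $Y_l$ gives
\begin{equation}\label{Y}
|Y_{l,i}|\le8,\qquad\|Y_l-\zeta_l\|\le8\|h_l\|,\qquad|\nabla Y_l|\le C(1+|\nabla h_l|).
\end{equation}
Hence $S\le21\sqrt n\,\|x\|\le21\kappa$ everywhere. Moreover $|\nabla h_3|=0$, $|\nabla h_2|\le S|\nabla Y_3|$ and $|\nabla h_1|\le S(|\nabla Y_2|+|\nabla Y_3|)$. Using these bounds in this order, we get
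\begin{equation}\label{gradh}
|\nabla Y_l|\le C,\qquad|\nabla h|\le CS\le C\kappa.
\end{equation}
The local Lipschitz constant of $\phi(u,\zeta)$ in $u$ is at most $C|u|$. Indeed, for $|u|<1/2$ we have $\phi=\ln(1+u)-u$, and for $|u|\ge1/2$ the constant is at most $C(1+|u|)$. The Lipschitz constant in $\zeta$ is at most $2|u-\chi(u)|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gradXi}
|\nabla\Xi|\le C(b|\nabla h|+\Delta)\le C(Sb+\Delta).
\end{equation}

\textit{Step 2: the size of $b$.} Let $h^0=(x(\cdot,\zeta_2,\zeta_3),\,x(\one,\cdot,\zeta_3),\,h_3)$. We have
\[
h_2-h_2^0=x(\one,\cdot,Y_3-\zeta_3),\qquad h_1-h_1^0=x(\cdot,Y_2-\zeta_2,Y_3)+x(\cdot,\zeta_2,Y_3-\zeta_3).
\]
By \eqref{Y}, $\|h_2-h_2^0\|\le8S\|h_3\|$ and $\|h_1-h_1^0\|\le8S(\|h_2\|+\|h_3\|)$. Since $S\le21$, this gives
\begin{equation}\label{hh}
\|h-h^0\|\le CSb,\qquad b\le C\|h^0\|.
\end{equation}
The calculation in \eqref{orth} shows that $E\|h^0\|^2\le C\beta^2$. Together with \eqref{gradh} and Lemma \ref{conc}(c), this yields
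\begin{equation}\label{b}
Eb\le C\kappa n^{1/4},\qquad\|b-Eb\|_{\psi_2}\le C\kappa.
\end{equation}

\textit{Step 3: the size of $S$.} Let $X_k=(x_{ijk})_{i,j}$, so that
\[
x(\cdot,\cdot,\zeta_3)=x^{\{1,2\}}+\sum_k(\zeta_{3,k}-1)X_k.
\]
The matrices $\sum_kX_kX_k^*$ and $\sum_kX_k^*X_k$ are Gram matrices of unfoldings, so their norms are at most $\sigma^2$. Lemma \ref{mat}(a) gives $E\|x(\cdot,\cdot,\zeta_3)\|\le C\sigma\sqrt{\ln n}$, and likewise for $x(\cdot,\zeta_2,\cdot)$. Replacing $\zeta_l$ by $Y_l$ changes these norms by at most $8\|x\|b$. Since $\|x\|\le\kappa n^{-1/2}$,
\[
ES\le C\sigma\sqrt{\ln n}+C\|x\|\,Eb\le C\kappa n^{-1/4}.
\]
By \eqref{gradh}, $S$ is $C\|x\|$-Lipschitz. Also $Sb\le S\,Eb+21\kappa|b-Eb|$. Lemma \ref{conc}(c) and \eqref{b} now give
\begin{equation}\label{Sb}
\|S\|_{\psi_2}\le C\kappa n^{-1/4},\qquad\|Sb\|_{\psi_2}\le C\kappa^2.
\end{equation}

\textit{Step 4: the size of $\Delta$.} For each coordinate $v=(l,i)$, the number $Eh^0_v$ is a hyperplane sum of $x$. By \eqref{hh} and \eqref{Sb}, $|Eh_v|\le\gamma+C\kappa^2\le1/4$ for small $\kappa$. Therefore
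\[
|h_v-\chi(h_v)|=(|h_v|-\tfrac12)_+\le(|h_v-Eh_v|-\tfrac14)_+\le|h_v-Eh_v|^2.
\]
Lemma \ref{conc}(b), \eqref{gradh} and \eqref{Sb} give $\|h_v-Eh_v\|_{\psi_1}\le C\kappa n^{-1/4}$. Thus
\[
E\Delta^2\le\sum_vE|h_v-Eh_v|^4\le C\kappa^4.
\]
As $\Delta$ is the distance from $h$ to a fixed polydisc, it is $C\kappa$-Lipschitz. Hence $\|\Delta\|_{\psi_2}\le C\kappa$.

Combining this with \eqref{gradXi}, \eqref{Sb} and Lemma \ref{conc}(b) proves the first claim. For small $\kappa$, \eqref{jensen} then gives $|Ee^{\Xi-E\Xi}-1|<1/4$. So $Z(x)\ne0$ by Lemma \ref{change}.
\end{proof}

The next lemma completes the proof of Theorem \ref{zero}.

\begin{lemma}
If $\kappa\le c$ and $n$ is large, then $|F(x)/Z(x)-1|\le1/2$.
\end{lemma}

\begin{proof}
Choose $c$ so small that Lemmas \ref{crude} and \ref{Znonzero} apply to $zx$ for all $|z|\le2e^2$. On this disc, $q(z)=Z(zx)$ has no zeros and satisfies $|q(z)|\le e^H$, where $H=C(1+\kappa^2\sqrt n)$. Also $q(0)=1$. The Borel--Carath\'eodory inequality and Cauchy's estimates give
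\begin{equation}\label{BC}
|\ln q(z)|+|(\ln q)'(z)|\le CH\quad(|z|\le2),\qquad|m_k(x)|\le e^H(2e^2)^{-k}.
\end{equation}

Let $\Gamma_1,\Gamma_2$ be independent with density $s^ne^{-s}/n!$ on $(0,\infty)$, and put $\tau=n^2/(\Gamma_1\Gamma_2)$. Then $E\tau^k=r_k$ for $0\le k\le n$, so $F(x)=Eq(\tau)$. Put $V=|\Gamma_1/n-1|+|\Gamma_2/n-1|$ and $\mathcal E=\{V\le1/4\}$. Each $\Gamma_j$ is a sum of $n+1$ independent exponential variables. Bernstein's inequality therefore gives $\|V\|_{\psi_1}\le C/\sqrt n$ and $P(\mathcal E^c)\le Ce^{-cn}$.

On $\mathcal E$ we have $\tau\le2$ and $|\tau-1|\le CV$. The ratio $H/\sqrt n$ is small when $\kappa$ is small and $n$ is large. By \eqref{BC} and \eqref{jensen},
\[
E\big[|q(\tau)/q(1)-1|;\,\mathcal E\big]\le Ee^{CHV}-1<\tfrac14.
\]

For $k\le n/2$, the Cauchy--Schwarz inequality gives $E[\tau^k;\mathcal E^c]\le e^{2k}P(\mathcal E^c)^{1/2}$. For $n/2<k\le n$ we use $E\tau^k\le e^{2k}$. With \eqref{BC} and $H\le C\sqrt n$, we obtain
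\[
E\big[|q(\tau)/q(1)-1|;\,\mathcal E^c\big]\le P(\mathcal E^c)+2e^{CH}\big(P(\mathcal E^c)^{1/2}+2^{-n/2}\big)=o(1).\qedhere
\]
\end{proof}

\section{The algorithm}

Only the spectral norm in $\kappa(x)$ is difficult to compute. We replace it by a known upper bound: unfolding for even $d$ \cite{MR}, and the Cauchy--Schwarz bound of Hopkins, Shi and Steurer \cite{HSS} for odd $d$. We include the proof under our moment assumption.

\begin{lemma}\label{cert}
There is a function $u$, computable in polynomial time, with $u(A)\ge\|A\|$ for all $A\in T_{d,n}$. If $\mathcal D$ has a finite fourth moment and $A\sim\mathscr T_{d,n,0}$, then $Eu(A)\le Cn^{d/4}(\ln n)^{1/4}$.
\end{lemma}

\begin{proof}
The operator norm of a matrix $X$ is bounded from above, within a factor $2$, by $(\operatorname{tr}(XX^*)^p)^{1/2p}$ with $p$ logarithmic in its size. We may therefore treat operator norms as computable.

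For even $d$, take the operator norm of the $n^{d/2}\times n^{d/2}$ unfolding and apply Lemma \ref{mat}(b).

For odd $d$, let $m=n^{(d-1)/2}$, and unfold the hyperplane with first index $i$ into an $m\times m$ matrix $A_i$. Let $\iota=\sum_{j=1}^me_j\otimes e_j$ and $M_i=A_i\otimes\overline{A_i}-\iota\iota^T$. For unit vectors $y,z\in\mathbb C^m$,
\[
\sum_i|y^TA_iz|^2=n+(y\otimes\bar y)^T\Big(\sum_iM_i\Big)(z\otimes\bar z).
\]
So $u(A)=(n+\|\sum_iM_i\|)^{1/2}$ is at least $\|A\|$. For random $A$, the $M_i$ are independent and centered. Since $\|M_i\|\le\|A_i\|^2+m$, Lemma \ref{mat}(b) gives $E\|M_i\|^2\le Cm^2$. By Lemma \ref{mat}(a),
\[
E\Big\|\sum_iM_i\Big\|\le Cm\sqrt{n\ln n}=Cn^{d/2}\sqrt{\ln n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{alg}]
For $n<n_d$, compute the permanent exactly. Otherwise put $A=R-\mu J$ and $x=A/(\mu n^{d-1})$, so that
\[
\per(R)=\mu^n(n!)^{d-1}F(x).
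\]
Compute the bound $\hat\kappa\ge\kappa(x)$ obtained by using $u(A)$ in place of $\|A\|$. Let $\varrho=\sqrt\omega\ge2$. If $\varrho\hat\kappa>c_d$, decline to answer.

In the remaining case, Theorem \ref{zero} shows that all zeros $z_j$ of $p(z)=F(zx)$ satisfy $|z_j|>\varrho$. We apply Barvinok's interpolation \cite{Ba1}. Since $p(0)=1$ and $\deg p\le n$, the series
\[
\ln p(1)=-\sum_{k\ge1}\frac1k\sum_jz_j^{-k}
\]
differs from its $t$th partial sum $L_t$ by at most $n\varrho^{-t}$. Take $t=\lceil\ln(2n/\varepsilon)/\ln\varrho\rceil$ and return $\mu^n(n!)^{d-1}e^{L_t}$. The relative error is at most $e^{\varepsilon/2}-1\le\varepsilon$, whatever the input. Newton's identities express $L_t$ through the coefficients $r_km_k(x)$ with $k\le t$, and these can be computed by enumeration in time $n^{O(t)}$.

It remains to bound the probability of declining. For every $I$ we have $E\|A^I\|_F^2=n^d$, so
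\[
E\beta\le Cn^{1-d/2}/|\mu|.
\]
For $d\ge4$ this is at most $Cn^{-d/4}/|\mu|$. For $d=3$ it gives $n^{-1/4}E\beta\le Cn^{-3/4}/|\mu|$.

For $d=3$ we must also bound $\sigma$ and $\gamma$. A sum of $s$ entries of $A$ has fourth moment at most $Cs^2$. By Lemma \ref{mat}(b), the unfoldings of $A$ and the matrices $A^I$ with $|I|=2$ all have expected norm at most $Cn$. The largest of the $3n$ hyperplane sums of $A$ has expected modulus at most $(3n\cdot Cn^4)^{1/4}$. Hence
\[
E\sigma\le Cn^{-1}/|\mu|,\qquad E\gamma\le Cn^{-3/4}/|\mu|.
\]
Together with Lemma \ref{cert}, these bounds give $E\hat\kappa\le C/\omega$ for every $d\ge3$. Markov's inequality yields $P(\varrho\hat\kappa>c_d)\le C\omega^{-1/2}$.
\end{proof}

For smaller means, the same tools still give a one-sided bound.

\begin{corollary}\label{upper}
Let $\mathcal D$ have a finite fourth moment. For every $\mu$, there is a certified upper bound with $U(R)\le C(|\mu|+n^{-d/4}\ln n)$ with probability $1-o(1)$ for $R\sim\mathscr T_{d,n,\mu}$.
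\end{corollary}

\begin{proof}
Since $\per(R)=m_n(R)$, Lemma \ref{rep} gives $|\per(R)|\le(4^dn^{d/2}\|R\|)^n/n!$. Hence $\pmean(R)\le(4e)^dn^{-d/2}\|R\|$. Take $U(R)=(4e)^d(|\mu|+n^{-d/2}u(R-\mu J))$ and apply Lemma \ref{cert} and Markov's inequality.
\end{proof}

\section{The lower bounds}

We use the strategy of quiet planting \cite{BKW}: we construct tensors with a very large permanent that are hard to distinguish from $\mathscr T_{d,n,\mu}$. The permanent is a sum of signed terms, so we must exclude cancellation between the planted part and the rest. The next lemma does this for an arbitrary background tensor. We write $s\circ v$ for the coordinatewise product.

\begin{lemma}\label{spike}
Let $B\in T_{d,n}$ and $\lambda>0$. Let $v_1,\dots,v_d\in\mathbb R^n$ satisfy $\prod_i|v_{l,i}|\ge e^{-n}$ for each $l$, and let $s$ be uniform on $[-1,1]^n$. With probability at least $1-e^{-n}$,
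\[
\pmean\big(B+\lambda\,(s\circ v_1)\otimes v_2\otimes\dots\otimes v_d\big)\ge e^{-d-4}\lambda.
\]
\end{lemma}

\begin{proof}
The permanent $\Pi(s)$ of this tensor is affine in each $s_i$. The coefficient of $s_1\cdots s_n$ is
\[
\Pi_*=\lambda^n(n!)^{d-1}\prod_{l,i}v_{l,i}.
\]
For complex $a$ and $b\ne0$ we have
\[
E|a+bs_i|^{-1/2}\le|b|^{-1/2}\sup_{y\in\mathbb R}E|s_i-y|^{-1/2}=2|b|^{-1/2}.
\]
Integrating over $s_1,\dots,s_n$ in turn gives $E|\Pi(s)|^{-1/2}\le2^n|\Pi_*|^{-1/2}$. By Markov's inequality, $P(|\Pi(s)|\le e^{-4n}|\Pi_*|)\le2^ne^{-2n}\le e^{-n}$.
\end{proof}

The first two steps of the reduction below follow known reductions to Gaussian problems \cite{MW,ZX}. Rotations were used to obtain dense rank-one signals in \cite{BB}. The fourth step prepares the signal for Lemma \ref{spike}.

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Suppose that such a $U$ exists. Given a hypergraph on $N$ vertices, put $n=\lfloor N/d\rfloor$. We construct a test for cliques of size $K=\lceil n^{1/2-\delta/d}\rceil$. Below, $G,G',G''$ denote independent tensors with i.i.d.\ standard real Gaussian entries.

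\textit{Step 1.} Fix $d$ disjoint sets of $n$ vertices and identify each with $[n]$. The hyperedges with one vertex in each set define a tensor of bits. Without a clique, the bits are independent and uniform. With a clique, they equal $1$ on a box $K_1\times\dots\times K_d$ and, given the box, are independent and uniform elsewhere. By Chebyshev's inequality, all $|K_l|\ge K/(2d)$ with probability $1-o(1)$. We condition on such a box.

\textit{Step 2.} Let $\varphi$ be the standard normal density and $\alpha=1/\ln n$. Let $q_1$ be the density of $N(\alpha,1)$ conditioned on $(-\infty,1/(2\alpha)]$. The removed mass is at most $e^{-c\ln^2n}$, and $q_1\le(1+o(1))e^{1/2}\varphi\le2\varphi$. Thus $q_0=2\varphi-q_1$ is a density. Replace each bit $j$ by an independent sample from $q_j$. Without a clique, the result has exactly the law of $G$. With a clique, its law is within total variation distance $o(1)$ of that of
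\[
G+\alpha\,\one_{K_1}\otimes\dots\otimes\one_{K_d},
\]
and we replace it by this law.

\textit{Step 3.} Apply an independent Haar orthogonal matrix to each of the $d$ indices.

\textit{Step 4.} Sample $s$ uniformly from $[-1,1]^n$. For each $i$, replace the hyperplane $T_i$ with first index $i$ by $s_iT_i+\sqrt{1-s_i^2}\,G'_i$. Call the resulting tensor $T$.

Given the rotations and $s$, the noise in $T$ is still standard Gaussian, so it is independent of them. Without a clique, $T$ therefore has the law of $G$. With a clique, it has the law of
\[
G+\lambda\,(s\circ v_1)\otimes v_2\otimes\dots\otimes v_d,\qquad\lambda=\alpha\prod_l\sqrt{|K_l|/n}\ge\frac{c\,n^{-d/4-\delta/2}}{\ln n}.
\]
Here $G,s,v_1,\dots,v_d$ are independent, and each $v_l$ is uniform on the sphere of radius $\sqrt n$. Write $v_l=\sqrt n\,g/\|g\|$ with $g$ standard Gaussian. Since $E\ln|g_1|=-0.635\ldots>-1$, the law of large numbers gives $\prod_i|v_{l,i}|\ge e^{-n}$ with probability $1-o(1)$.

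Put $R=\mu J+T$ in the real case and $R=\mu J+(T+iG'')/\sqrt2$ in the complex case. Report a clique if and only if $U(R)>n^{-d/4-\delta}$. Without a clique, $R\sim\mathscr T_{d,n,\mu}$, so the test errs with probability $o(1)$. With a clique, apply Lemma \ref{spike} conditionally on the noise and on the $v_l$. With probability $1-o(1)$,
\[
U(R)\ge\pmean(R)\ge e^{-d-4}\lambda/\sqrt2>n^{-d/4-\delta}.
\]
Both error probabilities tend to $0$, contrary to Conjecture \ref{hpc}.

(b) Suppose that such an algorithm exists. Put $U(R)=\infty$ if it declines, and
\[
U(R)=n^{\delta/3}\big(|p|/(n!)^{d-1}\big)^{1/n}
\]
if it returns $p$. Then $U$ is a certified upper bound, and $U(R)\le n^{2\delta/3}\pmean(R)$ whenever an answer is given. Since $d\ge3$ and $\delta\le1/4$, we have $(d-1)/2\ge d/4+\delta$. By \eqref{second} and Markov's inequality, $\pmean(R)\le Cn^{-d/4-\delta}$ with probability $1-o(1)$. So $U(R)\le n^{-d/4-\delta/4}$ with probability $1-o(1)$. This contradicts (a) with $\delta/4$ in place of $\delta$.
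\end{proof}

\begin{proof}[Proof of Theorem \ref{lowdeg}]
Write $R=\mu J+G$ or $R=\mu J+(G+iG'')/\sqrt2$, and let $\|\cdot\|_p$ denote the $L^p$ norm under this law. Let $E_*$ denote expectation when $G$ is replaced by $G+\lambda W$, where
\[
W=s\otimes v_2\otimes\dots\otimes v_d,\qquad\lambda=c_1n^{-d/4}D^{-(d-2)/4}.
\]
Here $s$ is uniform on $[-1,1]^n$, the $v_l$ are uniform on $\{\pm1\}^n$, and all are independent.

Let $W'$ be an independent copy of $W$. The low-degree likelihood ratio formula \cite[Theorem 2.6]{KWB} shows that every real polynomial $P$ of degree at most $2D$ satisfies
\[
(E_*P)^2\le\|P\|_2^2\sum_{j=0}^{2D}\frac{\lambda^{2j}E\langle W,W'\rangle^j}{j!}.
\]
The inner product $\langle W,W'\rangle$ is a product of $d$ independent sums, each of $n$ independent symmetric terms bounded by $1$. Hence $E|\langle W,W'\rangle|^j\le(Cjn)^{dj/2}$. For $1\le j\le2D$, the $j$th summand is at most $(C\lambda^2n^{d/2}j^{d/2-1})^j$. This is at most $2^{-j}$ if $c_1$ is small, and then $|E_*P|\le\sqrt2\,\|P\|_2$.

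Apply this to $Q$ and to $Q^2$. Gaussian hypercontractivity, $\|Q\|_4\le3^{D/2}\|Q\|_2$, gives
\[
E_*Q\le\sqrt2\,\|Q\|_2,\qquad E_*Q^2\le\sqrt2\cdot3^D\|Q\|_2^2.
\]
Take $c=e^{-d-4}c_1/\sqrt2$. By Lemma \ref{spike}, $Q\ge1$ with probability at least $1-e^{-n}$ under the planted law. Using the Cauchy--Schwarz inequality on the complementary event, and then $1\le D\le n/2$, we get
\[
1-e^{-n}\le E_*Q+(e^{-n}E_*Q^2)^{1/2}\le(\sqrt2+1)\|Q\|_2.
\]
Since $n\ge2$, this gives $\|Q\|_2\ge1/3$.
\end{proof}

At mean zero, Corollary \ref{upper} and Theorem \ref{lower}(a) determine the exponent of the best bound that can be certified.

\begin{corollary}
Let $\mathcal D$ be Gaussian and $R\sim\mathscr T_{d,n,0}$. With probability $1-o(1)$, we have $|\per(R)|\le n^{(d-1)n/2}$, and the bound $|\per(R)|\le n^{(3d/4-1+o(1))n}$ can be certified in polynomial time. Under Conjecture \ref{hpc}, the constant $3d/4-1$ cannot be lowered.
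\end{corollary}

\begin{proof}
The first claim follows from $E|\per(R)|^2=(n!)^{d-1}$ and Markov's inequality. For the others, use $(n!)^{d-1}=n^{(d-1+o(1))n}$ in the two results just quoted.
\end{proof}

\section{Conclusion}

For fixed $d\ge3$ and entries with a finite fourth moment, the mean $1/\mathrm{polylog}(n)$ of \cite{NA} can be lowered to $n^{-d/4+\delta}$, with fully polynomial running time and with every answer certified. Under the hypergraphic planted clique conjecture, Gaussian tensors show that no errorless polynomial-time algorithm improves this exponent.

The setting of \cite{NA} allows a finite third moment and polylogarithmic order, and we have not treated either extension. We also leave open the threshold for algorithms that may err without warning. By Remark \ref{guess}, for constant relative error and $d\ge5$, such algorithms do go below $n^{-d/4}$.

\begin{thebibliography}{99}

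\bibitem{AA} S. Aaronson and A. Arkhipov, The computational complexity of linear optics, Theory Comput. 9 (2013), 143--252.

\bibitem{AW} R. Adamczak and P. Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, Probab. Theory Related Fields 162 (2015).

\bibitem{BKW} A. Bandeira, D. Kunisky and A. Wein, Computational hardness of certifying bounds on constrained PCA problems, ITCS 2020.

\bibitem{Ba1} A. Barvinok, Approximating permanents and hafnians, arXiv:1601.07518.

\bibitem{Ba2} A. Barvinok, Computing permanents of complex diagonally dominant matrices and tensors, arXiv:1801.04191.

\bibitem{BT} A. Bogdanov and L. Trevisan, Average-case complexity, Found. Trends Theor. Comput. Sci. 2 (2006).

\bibitem{BB} M. Brennan and G. Bresler, Reducibility and statistical-computational gaps from secret leakage, COLT 2020.

\bibitem{EM} L. Eldar and S. Mehraban, Approximating the permanent of a random matrix with vanishing mean, arXiv:1711.09457.

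\bibitem{Gl} D. Glynn, The permanent of a square matrix, European J. Combin. 31 (2010), 1887--1891.

\bibitem{HSS} S. Hopkins, J. Shi and D. Steurer, Tensor principal component analysis via sum-of-squares proofs, COLT 2015.

\bibitem{JJL} Z. Ji, Z. Jin and P. Lu, Approximating permanent of random matrices with vanishing mean: made better and simpler, arXiv:1911.11962.

\bibitem{KL} F. Koehler and P. K. Leung, Approximating the permanent of a random matrix with polynomially small mean: zeros and universality, arXiv:2604.01367.

\bibitem{KVWX} P. Kothari, S. Vempala, A. Wein and J. Xu, Is planted coloring easier than planted clique?, arXiv:2303.00252.

\bibitem{KWB} D. Kunisky, A. Wein and A. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.

\bibitem{LZ} Y. Luo and A. Zhang, Open problem: average-case hardness of hypergraphic planted clique detection, COLT 2020, arXiv:2009.05870.

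\bibitem{MW} Z. Ma and Y. Wu, Computational barriers in minimax submatrix detection, Ann. Statist. 43 (2015).

\bibitem{MR} A. Montanari and E. Richard, A statistical model for tensor PCA, NIPS 2014.

\bibitem{NA} M. Nobakht-Kooshkghazi and H. Afshin, On the permanent of random tensors, arXiv:2505.07000.

\bibitem{Pi} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{Se} Y. Seginer, The expected norm of random matrices, Combin. Probab. Comput. 9 (2000).

\bibitem{Tr} J. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).

\bibitem{Va} L. Valiant, The complexity of computing the permanent, Theoret. Comput. Sci. 8 (1979), 189--201.

\bibitem{ZX} A. Zhang and D. Xia, Tensor SVD: statistical and computational limits, IEEE Trans. Inform. Theory 64 (2018).

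\end{thebibliography}

\end{document}
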